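# Shifted Palimpsests: Malleable Coding under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A text of $n$ i.i.d. letters with entropy $H>0$ is revised by random deletions and insertions, both at rate $\epsilon$. Each version is encoded, without access to the other, into a binary word of the same length, and we pay for every position where the two words differ. For fixed $\epsilon\in(0,1)$, the achievable rates and costs are exactly those of independent versions. At finite length something can still be recycled. Among codes of length $nH+n^{2/3}$ and error rate at most $1/n$, the least cost per letter is
$$\frac H2-\Theta\big((\log n)^{-\alpha}\big),\qquad \alpha=\log_2\frac1{1-\epsilon}.$$
When $\epsilon\le1/2$ varies with $n$, this least cost tends to zero if and only if $\epsilon\log\log n\to0$. The codes are not computationally efficient.

## I. Introduction

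When one letter of a text is replaced, the other letters stay where they were. When a letter is inserted or deleted, all later letters move. A medium that can only be overwritten in place treats these two revisions very differently, and one may hope that coding removes the difference.

The palimpsest problem of Varshney, Kusuma, and Goyal [1], [2] is the natural setting for this hope. It weighs the length of a source code against its *malleability cost*, the distance between the codewords of an old and a new version. There the source is edited letter for letter, and insertions and deletions enter the model only as operations on the medium. We ask the opposite question. *How much of a compressed text can be recycled when the text undergoes insertions and deletions, but the medium allows only substitutions?*

We answer it for i.i.d. sources, binary storage, and random insertions and deletions at a common rate $\epsilon$. For fixed $\epsilon$ the limiting answer is that nothing can be recycled. In particular, full compression changes half of the stored bits, as [1] informally anticipates for ordinary Shannon codes, and no design avoids this.

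The limit is approached very slowly. For fully compressed codes, the best average correlation between old and new stored bits is, up to constant factors,
$$(1-\epsilon)^{\log_2\log_2 n}.$$
It is as though every stored bit needed $\log_2\log_2n$ source letters to survive the revision, and no more. Accordingly, the edit rate at which recycling becomes possible is of order $1/\log\log n$.

*Outline and Preview.* Section II gives informal examples and Section III reviews earlier work. Section IV states the problem. Section V expresses the editing process through the gaps between letters, and Section VI constructs codes. In Section VII, Theorem 1 gives the achievable region, Theorem 2 the order of the finite-length saving, and Theorem 3 the threshold. Section VIII concludes. The longer proofs are in the appendices.

## II. Simple Examples

Let the letters $x_t=\pm1$ be fair bits, and fix $\epsilon$. These examples are heuristic, and no proof relies on them.

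*a) No compression.* The revision displaces a typical letter by about $\sqrt n$ positions, so about half of the stored bits change.

*b) Exact addresses.* We may store each letter at a location computed from its neighbors. Distinguishing $n$ locations takes about $\log n$ neighbors, all of which must survive. This suggests that $\epsilon$ must be below $1/\log n$.

*c) Block majorities.* The majority of a block much longer than $\sqrt n$ tolerates the displacement. There are fewer than $\sqrt n$ such blocks.

*d) Approximate addresses.* A distance $G$ between two letters changes by only about $\sqrt G$. Consider the sum of the letters in an interval of length $r$ that lies at distance $G\ll r^2$ from position $t$. This sum is stable, has degree one, and nearly decorrelates when $t$ moves by $r$. There are $G/r$ such intervals, enough to label $G/r$ locations spaced $r$ apart. One linear factor thus refines a location known to within nearly $r^2$ into one known to within $r$. After $\log_2\log_2n$ factors the location is known to within a constant.

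Each factor in d) costs $1-\epsilon$ in correlation. We will turn this scheme into a lossless code and show that its performance is optimal up to a constant.

## III. Background

### A. Updating Compressed Data

For substitutions, Montanari and Mossel [3] give smooth compressors that reach the entropy for a dense set of i.i.d. sources. Vatedka and Tchamkerten [4] study local updates, and Wen and Gohari [5] give converses for stable encoders. For insertions and deletions, file synchronization [6] counts the bits needed to describe the update. Deduplication [7], [8] uses content-defined markers, in the spirit of example b). Neither measures the distance between two separately computed codewords.

### B. Embedding Edit Distance

The closest work embeds edit distance in Hamming space or $\ell_1$. Khot and Naor [9] and Krauthgamer and Rabani [10] use Fourier analysis of noise and shifts to bound the distortion from below. The bound in [10] is $\Omega(\log n)$. The upper bound $\exp(O(\sqrt{\log n\log\log n}))$ of Ostrovsky and Rabani [11] has recently been matched up to the constant in the exponent [12]. Those results concern maps that preserve all distances. A palimpsest code need only keep a random revision close, but it must be decodable and short, so they settle neither direction of our question.

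Several tools below are borrowed. Superposing contents tensored with addresses goes back to Smolensky [13]. Splitting at medians of random projections is the method of random projection trees [14], and we use the hash functions of [15]. Statistical alignment of a random string with its trace appears in [16].

## IV. Problem Statement

Let $p$ be a distribution with full support on an alphabet $\mathcal W$ of size $q\ge2$, and let $H$ be its entropy. Logarithms are binary, and $h_2$ is the binary entropy function. The letter $C$ denotes constants that depend only on $p$. For $\epsilon\in(0,1)$ put
$$\rho=1-\epsilon,\qquad \tau=\epsilon/\rho,\qquad \beta=\epsilon\rho^2 .$$

Start from an infinite i.i.d. sequence with law $p$, the *ancestor*. To form a descendant, declare each position *inherited* independently with probability $\rho$. Fill the inherited positions with the letters of the ancestor in order, and fill the others with fresh letters from $p$. Form two descendants independently, and let $X,Y\in\mathcal W^n$ be their first $n$ letters.

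Equivalently, the second descendant arises from the first by deleting each letter with probability $\epsilon$ and inserting a geometric number of fresh letters before each survivor. Both $X$ and $Y$ have law $p^n$, and $(X,Y)$ has the same law as $(Y,X)$.

As in [1], a *block palimpsest code* consists of two encoders $\mathcal W^n\to\{\pm1\}^m$ and a common decoder. Let $A$ and $B$ be the codewords of $X$ and $Y$. The error rate is the larger of the two decoding error probabilities. The malleability cost is
$$M=\frac1nE\,d_{\rm Ham}(A,B)=\frac m{2n}(1-\mathcal C),\qquad\text{where}\quad \mathcal C=\frac1m\sum_{b=1}^mE[A_bB_b].\tag{1}$$

**Definition 1.** A pair $(K,M_0)$ is *achievable* if there are codes with $n\to\infty$, vanishing error rate, $\limsup m/n\le K$, and $\limsup M\le M_0$.

**Definition 2.** A code is *tight* if $m=\lceil nH+n^{2/3}\rceil$ and its error rate is at most $1/n$. The least cost of a tight code is $M_n(\epsilon)$.

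Our converses allow two different encoders. Our constructions use only one.

## V. Editing in Gap Coordinates

Let $1,\xi_1,\dots,\xi_{q-1}$ be an orthonormal basis of $L^2(p)$. Take $\xi=\xi_1$ to be the standardized indicator of one letter, so that it has two values, both nonzero. A *monomial* of degree $j$ has gaps $g\in\{1,2,\dots\}^j$ and labels $a\in\{1,\dots,q-1\}^j$:
$$\chi_{g,a}(x)=\prod_{l=1}^j\xi_{a_l}(x_{g_1+\dots+g_l}).$$
The monomials form an orthonormal basis. For a function $f$ on $\mathcal W^n$, write $\hat f$ for its coefficients and $\hat f_j$ for those of degree $j$. Coefficients that reach beyond position $n$ are zero.

Position $g$ is the $r$th inherited position with probability $W(g,r)=\binom{g-1}{r-1}\rho^r\epsilon^{g-r}$. Define
$$Q(g,h)=\rho^{-1}\sum_rW(g,r)W(h,r).$$
Let $\mathbf Q$ act on the gaps in degree $j$ as $Q^{\otimes j}$, leaving the labels alone.

**Proposition 1.** *For real functions $f,f'$ on $\mathcal W^n$,*
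$$E[f(X)f'(Y)]=\sum_{j\ge0}\rho^j\langle\hat f_j,\mathbf Q\hat f'_j\rangle .$$

*Proof.* Condition on the inherited positions. The product $\chi_{g,a}(X)\chi_{h,a'}(Y)$ has mean one if both monomials read only ancestral letters, read the same ones, and have $a=a'$. Otherwise its mean is zero. Inheritance is independent across gaps, so the condition on the letters has probability $\prod_l\rho Q(g_l,h_l)$. ∎

**Lemma 1.** *Let $h$ have law $Q(g,\cdot)$.*

1. *$Q$ is symmetric, stochastic, and positive semidefinite, and $Q(g,g)\ge\rho^{2g}$.*
2. *$Eh=g+\tau$ and $E(h-g)^2\le2\epsilon g/\rho^2$.*
3. *$\sum_{h\in\mathbb Z}|Q(g,h)-Q(g,h-1)|\le2/\sqrt{\beta g}$.*
4. *When $Q$ is indexed by $\tau$, $Q_\tau Q_{\tau'}=Q_{\tau+\tau'}$.*

*Proof.* See Appendix A. ∎

In particular $0\preceq\mathbf Q\preceq I$. Hence $E[A_bB_b]\ge0$ whenever the two encoders coincide.

## VI. Source Coding with Approximate Addresses

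### A. A Feature Map

Fix a large integer $\ell$, and let $n$ be large in terms of $\ell$. For $i\ge1$ put
$$r_i=\ell^{2^i+i+2},\qquad d_i=\ell^{2^i+2},\qquad G_i=r_id_i .$$
Then $G_i=\ell r_{i+1}=r_i^2/\ell^i$. Let $\kappa$ be the least integer with $r_{\kappa+1}\ge\sqrt n$. We have $\kappa\le\log\log n$ and $G_\kappa<n/\ell^\kappa$. Let $n'$ be the largest multiple of $r_{\kappa+1}$ not exceeding $n-3G_\kappa$, so that $n-n'=o(n)$.

For $t\le n'$ put $\bar t=\ell\lceil t/\ell\rceil$. Cut the window $\bar t+(G_i,2G_i]$ into $d_i$ intervals of length $r_i$. Let $v_t^{(i)}\in\mathbb R^{d_i}$ list the sums of $\xi(x_s)$ over these intervals, divided by $\sqrt{G_i}$.

The *word at $t$* is $x_{t+1}\cdots x_{t+\ell}$. With $e$ denoting standard basis vectors, define a content, an address, and their superposition:
$$\psi_t=\xi(x_t)\,e_{\text{word at }t},\qquad w_t=e_{\lceil t/r_{\kappa+1}\rceil}\otimes v_t^{(1)}\otimes\dots\otimes v_t^{(\kappa)},$$
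$$F(x)=\frac1{\sqrt{n'}}\sum_{t\le n'}\psi_t\otimes w_t .$$
The factors of each term use disjoint letters. Every monomial in the $t$th term begins at position $t$, so different terms are orthogonal. Hence $E\|F(X)\|^2=1$, and $F$ has degree at most $\kappa+\ell+1$. The map does not depend on $\epsilon$.

The next two propositions say that $F$ tolerates perturbation of the gaps and that it nearly determines the text.

**Proposition 2.** *If $\epsilon\le\ell^{-2}$, then $\langle\hat F,(I-\mathbf Q)\hat F\rangle\le C/\ell$, where the inner product is summed over the coordinates of $F$.*

*Proof.* See Appendix B. ∎

**Proposition 3.** *For each $\eta\in(0,1)$ there is $c=c(\eta,p)>0$ such that the following holds for all large $\ell$ and all $n\ge n_0(\ell,\eta,p)$. There is a set $\mathcal G$ with $\Pr[X\in\mathcal G]\ge1-\eta$ such that, for each $x\in\mathcal G$, at most $2^{\eta n}$ texts $x'\in\mathcal G$ satisfy $\|F(x)-F(x')\|\le c$.*

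*Proof.* See Appendix C. ∎

### B. From Features to Codewords

Given real functions $u_1,u_2,\dots$ on $\mathcal W^n$, we define a *splitting code* of length $m=\lceil nH+n^{2/3}\rceil$. First spend $\lceil q\log(n+1)\rceil$ bits on the type of $x$. The type classes are the initial *cells*. At step $b$, sort each cell by $u_b$, and give its upper half the bit $A_b=+1$ and its lower half $A_b=-1$. In a cell of odd size, the middle element receives the sign of its own value, with zero counted as positive. The halves become the new cells. Continue until $m$ bits are used.

**Lemma 2.** *For large $n$, every splitting code is tight. Let $\eta<\min(1,H/2)$ and $b\le(H-2\eta)n$, and take $c$ and $\ell$ as in Proposition 3. If $X'$ is drawn uniformly from the cell that contains $X$ just before step $b$, then*
$$\Pr[\|F(X)-F(X')\|\le c]\le3\eta .$$

*Proof.* The type class of $x$ has at most $1/p^n(x)$ elements. By Hoeffding's inequality, $1/p^n(X)\le2^{nH+n^{2/3}/2}$ except with probability $\exp(-\Omega(n^{1/3}))$. Classes of that size end as singletons, so the code is tight.

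With probability tending to one, the class of $X$ has at least $2^{n(H-\eta/2)}$ elements. Its cell then has at least $\lfloor2^{3\eta n/2}\rfloor$ elements. Since $p^n$ is constant on cells, $X'$ also has law $p^n$. Proposition 3 now gives the bound $2\eta+o(1)$. ∎

## VII. General Characterizations

### A. A Short Summary of the Text

The converse rests on one fact. Whatever is stable in degrees below $\log\log n$ is captured by a summary much shorter than the text.

**Proposition 4.** *There is $C_0=C_0(p)\ge48$ with the following property. Let $\Lambda\ge C_0/\beta$ be a power of two, and let $k\ge0$ satisfy $\Lambda^{2^{k+10}}\le n$. Then there is a function $\Phi$ on $\mathcal W^n$ with $H(\Phi(X))\le n/\Lambda^2$ such that $E[f(X)\mid\Phi(X)]=0$ implies*
$$\|\mathbf Q\hat f_j\|\le\|\hat f_j\|/\Lambda\qquad(0\le j\le k).$$

*Proof.* See Appendix D. ∎

A short summary cannot predict many stored bits. Put $\bar A_b=E[A_b\mid\Phi(X)]$ and
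$$\Psi(s)=1-h_2\Big(\frac{1-\sqrt s}2\Big)=\sum_{i\ge1}\frac{s^i}{2i(2i-1)\ln2}.$$
This function is convex and increasing on $[0,1]$, and $\Psi(s)\ge s/2$. From $H(A)\le H(\Phi)+\sum_bH(A_b\mid\Phi)$ and Jensen's inequality,
$$\Psi\Big(\frac1m\sum_bE\bar A_b^2\Big)\le1-\frac{H(A)-H(\Phi)}m .\tag{2}$$

### B. Fixed Edit Rate

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $K\ge H$, and let $\mu\le1/2$ solve $Kh_2(\mu)=H$. Then $(K,M_0)$ is achievable if and only if $M_0\ge2K\mu(1-\mu)$. The same statement holds when $X$ and $Y$ are independent.*

*Proof.* Take $K'>K$ and $m=\lceil K'n\rceil$. Give each text an independent uniform codeword with exactly $\lfloor\mu m\rfloor$ entries equal to $-1$. Since $K'h_2(\mu)>H$, typical-set decoding has vanishing expected error rate. For any joint law of the versions, the expected cost is at most $2K'\mu(1-\mu)+o(1)$. By Markov's inequality some code meets both requirements. Now let $K'\downarrow K$.

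For the converse, pad the codewords so that $m/n\to K$. Apply Proposition 4 with $\Lambda$ and $k$ tending to infinity slowly. Put $\bar B_b=E[B_b\mid\Phi(Y)]$ and write
$$A_bB_b=(A_b-\bar A_b)B_b+\bar A_b(B_b-\bar B_b)+\bar A_b\bar B_b .$$
By Propositions 1 and 4, each of the first two terms has mean at most $\max(1/\Lambda,\rho^k)$. The third has mean at most $(E\bar A_b^2+E\bar B_b^2)/2$.

Fano's inequality gives $H(A),H(B)\ge nH-o(n)$. So (2) and its analogue for $B$ yield $\mathcal C\le(1-2\mu)^2+o(1)$, and (1) finishes the proof. For independent versions, use a constant $\Phi$. ∎

### C. Tight Codes

**Lemma 3.** *With $\Lambda$ and $k$ as in Proposition 4, every tight code has $\mathcal C\le\rho^k(1+C/\Lambda)$.*

*Proof.* For $j\le k$, apply Proposition 4 to the pair $(\Lambda_j,j)$, where $\Lambda_j=\Lambda^{2^{k-j}}$. Fano's inequality gives $m-H(A)\le Cn^{2/3}\le Cn/\Lambda_j^2$. So (2) gives $\frac1m\sum_bE\bar A_b^2\le C/\Lambda_j^2$. Splitting $A_b$ into $\bar A_b$ and $A_b-\bar A_b$, we get
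$$\frac1m\sum_b\|\mathbf Q(\hat A_b)_j\|\le C/\Lambda_j .$$
By Proposition 1 and Cauchy–Schwarz, the degrees above $k$ together contribute at most $\rho^k$ to $\mathcal C$. Therefore
$$\mathcal C\le\rho^k\Big(1+C\sum_{i=0}^k\rho^{-i}\Lambda^{-2^i}\Big).$$
Since $2^i\ge i+1$ and $\rho\Lambda\ge2$, the sum is at most $2/\Lambda$. ∎

**Lemma 4.** *For each $\epsilon_0<1$ there is $c_1=c_1(\epsilon_0,p)>0$ such that, for all large $n$ and all $\epsilon\le\epsilon_0$, some tight code has $\mathcal C\ge c_1\rho^{\log\log n}$.*

*Proof.* Take $\eta=\min(1/6,H/4)$ and the corresponding $c$. Fix $\ell$ large enough for Proposition 3, and so that the constant of Proposition 2 satisfies $2C/\ell\le(c/12)^2$. Use the splitting code with $u_b=\langle\gamma_b,F\rangle$, where the $\gamma_b$ are independent standard Gaussian vectors.

Let $b\le Hn/2$, and let $\operatorname{med}$ be a median of $u_b$ in the cell of $X$. The rule for middle elements ensures that $E[A_b\operatorname{med}]\ge0$. Hence
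$$E[A_bu_b(X)]\ge E|u_b(X)-\operatorname{med}|\ge\tfrac12E|u_b(X)-u_b(X')| .$$
The cells before step $b$ are independent of $\gamma_b$. Averaging over the Gaussian vectors and using Lemma 2,
$$E\langle\hat A_b,\hat u_b\rangle\ge\tfrac12\sqrt{2/\pi}\cdot\tfrac c2\ge\tfrac c6 .\tag{3}$$

Put $N=\lceil\ell^2\epsilon_0/(1-\epsilon_0)\rceil$. By Lemma 1, $\mathbf Q=(\mathbf Q')^N$, where $\mathbf Q'$ belongs to an edit rate at most $\ell^{-2}$. Let $\Pi$ be the spectral projection of $\mathbf Q'$ for $[1/2,1]$, restricted to degrees at most $\kappa+\ell+1$. On those degrees $I-\Pi\preceq2(I-\mathbf Q')$. So Proposition 2 gives $E\|(I-\Pi)\hat u_b\|^2\le(c/12)^2$.

Since $E\|\hat u_b\|^2=1$, inequality (3) and Cauchy–Schwarz give $E\|\Pi\hat A_b\|^2\ge(c/12)^2$. By Proposition 1,
$$E[A_bB_b]\ge\rho^{\kappa+\ell+1}2^{-N}(c/12)^2 .$$
This holds for at least $m/3$ of the bits, and all other bits have nonnegative correlation. Since $\kappa\le\log\log n$, some choice of the $\gamma_b$ proves the lemma. ∎

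**Theorem 2.** *Fix $p$ and $\epsilon\in(0,1)$, and let $\alpha=\log(1/\rho)$. Then*
$$\frac H2-M_n(\epsilon)=\Theta\big((\log n)^{-\alpha}\big),$$
*with constants depending on $p$ and $\epsilon$.*

*Proof.* In Lemma 3, take the least permitted $\Lambda$ and the greatest permitted $k$. Then $k=\log\log n-O(1)$. With Lemma 4, the best value of $\mathcal C$ has order $\rho^{\log\log n}=(\log n)^{-\alpha}$. Now use (1) and $m/n=H+O(n^{-1/3})$. ∎

### D. Vanishing Edit Rate

**Theorem 3.** *Let $0<\epsilon_n\le1/2$. Then*

1. *$M_n(\epsilon_n)\to0$ if and only if $\epsilon_n\log\log n\to0$;*
2. *$M_n(\epsilon_n)\to H/2$ if and only if $\epsilon_n\log\log n\to\infty$.*

*Proof.* Whenever $\epsilon_n\ge1/\log n$, Lemma 3 applies with $\Lambda=\Theta(\log n)$ and $k=(1-o(1))\log\log n$. It gives
$$M_n(\epsilon_n)\ge\tfrac H2\big(1-e^{-(1-o(1))\epsilon_n\log\log n}\big)-o(1).\tag{4}$$
Lemma 4 and the inequality $\rho\ge4^{-\epsilon_n}$ give
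$$M_n(\epsilon_n)\le\tfrac H2\big(1-c_14^{-\epsilon_n\log\log n}\big)+o(1).$$
Applied along subsequences, these bounds prove part 2 and the "only if" of part 1.

Now suppose that $\epsilon_n\log\log n\to0$. Fix a small $\eta$, the corresponding $c$, and a large $\ell$. Use the splitting code built from independent copies of the hash function
$$u(x)=\sigma\Big(\Big\lfloor\frac{\langle\gamma,F(x)\rangle}{c\eta}+\omega\Big\rfloor\Big).$$
Here $\gamma$ is standard Gaussian, $\omega$ is uniform on $[0,1)$, and $\sigma$ gives independent fair signs to the integers. The mean of $u(x)u(x')$ is the probability that the two floors agree. Writing $D=\|F(x)-F(x')\|$, we get
$$\Pr[u(x)\ne u(x')]\le D/(c\eta),\qquad E[u(x)u(x')]\le c\eta/D .$$

For $b\le(H-2\eta)n$, Lemma 2 therefore gives
$$E\big(E[u_b(X)\mid\text{cell}]\big)^2=E[u_b(X)u_b(X')]\le4\eta .$$
Within a cell, $A_b$ differs from $u_b$ on a fraction at most $\frac12|E[u_b\mid\text{cell}]|$. Hence $\Pr[A_b\ne u_b(X)]\le\sqrt\eta$, and likewise for $B_b$ and $u_b(Y)$. By Propositions 1 and 2,
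$$E\|F(X)-F(Y)\|^2\le2-2\rho^{\kappa+\ell+1}(1-C/\ell)\le2C/\ell+o(1).$$
Only $2\eta n+o(n)$ other bits remain. Averaging over the hash functions shows that
$$\limsup_n M_n(\epsilon_n)\le2\eta+H\Big(2\sqrt\eta+\frac{\sqrt{2C/\ell}}{c\eta}\Big).$$
Let $\ell\to\infty$ and then $\eta\to0$. ∎

**Remark 1.** For fair bits, Theorems 2 and 3 also hold with bijections of $\{\pm1\}^n$ in place of tight codes. The proof of Lemma 3 applies with $H(A)=m=n$, and the splitting can start from a single cell. So some relabeling of the cube turns random insertions and deletions at any rate $o(1/\log\log n)$ into $o(n)$ expected substitutions. No relabeling does so at rate $\Omega(1/\log\log n)$ with $\epsilon\le1/2$.

## VIII. Discussion and Conclusions

The choice of medium matters more than the choice of code. On a medium that allows insertions and deletions, such as the DNA medium discussed in [1], the uncoded text can be updated at cost $O(\epsilon)$. On a medium overwritten in place, a fixed $\epsilon$ is asymptotically as expensive as replacing the text, at every finite storage rate. Yet Theorem 3 shows that the edit rate need only decay very slowly for almost the whole compressed text to be recycled.

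We have not determined the limiting cost when $\epsilon\log\log n\to\lambda\in(0,\infty)$. Inequality (4) bounds it below by $\frac H2(1-e^{-\lambda})$. We also leave open efficient encoding and decoding, sources with memory, and editing that mixes substitutions with unequal insertion and deletion rates.

## Appendix A: Proof of Lemma 1

Symmetry and positivity follow from $Q=WW^T/\rho$. The $r=g$ term gives $Q(g,g)\ge\rho^{2g-1}$.

Next, $W(g,\cdot)/\rho$ is the law of $1+\mathrm{Bin}(g-1,\rho)$. Also $W(\cdot,r)$ is the law of a sum of $r$ geometric variables on $\{1,2,\dots\}$ with mean $1/\rho$. So $Q$ is stochastic, and $h$ is one such geometric variable plus $g-1$ independent terms. Each term is zero with probability $\epsilon$ and geometric otherwise, and has mean $1$ and variance $2\tau$. This gives part 2.

Each term equals $0$ with probability at least $\beta$, and equals $1$ with probability at least $\beta$. We may therefore regard it as a fair bit with probability $\beta$. Given that there are $N$ fair bits, the sum in part 3 is at most $2\binom N{\lfloor N/2\rfloor}2^{-N}\le2/\sqrt{N+1}$. Since $E[1/(N+1)]\le1/(\beta g)$, part 3 follows by convexity of the norm and Jensen's inequality.

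Each term has generating function $\varphi(z)=\epsilon+\rho^2z/(1-\epsilon z)$. Direct calculation gives
$$\sum_hQ(g,h)(1-z)z^{h-1}=(1-\varphi(z))\varphi(z)^{g-1},\qquad\frac1{1-\varphi(z)}=\frac1{1-z}+\tau .$$
Composing two such maps adds their parameters, which proves part 4. ∎

## Appendix B: Proof of Proposition 2

Draw $(g,a)$ with probability $\|\hat F(g,a)\|^2$, and resample each gap by $Q$ to obtain $h$. Since $\mathbf Q$ is symmetric and stochastic,
$$\langle\hat F,(I-\mathbf Q)\hat F\rangle=\tfrac12\sum_{g,h,a}\mathbf Q(g,h)\|\hat F(g,a)-\hat F(h,a)\|^2\le2\Pr[\hat F(h,a)\ne\hat F(g,a)].$$

The drawn monomial has a uniform first position $t\le n'$. It then has some positions in the word at $t$, followed by one uniform position $t_i$ in each window. Its coefficient is unchanged if three things hold:

- the gaps leading to positions in the word are unchanged;
- $t$ stays in its interval of length $r_{\kappa+1}$;
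- each offset $t_i-\bar t$ stays in its interval of length $r_i$.

The gaps in the first condition sum to at most $\ell$. It therefore fails with probability at most $1-\rho^{2\ell}\le2/\ell$.

For the other two, consider a uniform point in an interval of length $r$. Suppose its displacement has conditional root mean square at most $\sigma$. By Chebyshev's inequality, it leaves the interval with probability at most
$$\frac2r\sum_{D\ge1}\min(1,\sigma^2/D^2)\le4\sigma/r .$$
By Lemma 1, a gap $g$ changes by at most $2\sqrt g/\ell$ in root mean square. For $t$ we may thus take $\sigma=2\sqrt n/\ell$, which gives probability at most $8/\ell$.

The gap leading to $t_i$ is at most $3G_i$. Apart from changes inside the word, the offset $t_i-\bar t$ moves by the changes in the gaps leading to $t_1,\dots,t_i$, plus a rounding error below $\ell$. So we may take $\sigma=\ell+7\sqrt{G_i}/\ell$. The resulting probabilities $4\ell/r_i+28\ell^{-1-i/2}$ sum to $O(1/\ell)$. ∎

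## Appendix C: Proof of Proposition 3

Implied constants here depend only on $p$.

*1) Distant addresses are nearly orthogonal.* Take positions $s\ge t$ and put $\delta=\bar s-\bar t$ and $Z_l=\langle v_t^{(l)},v_s^{(l)}\rangle$. For any $\delta$,
$$EZ_l^2\le E\|v_t^{(l)}\|^4\le1+C/d_l .$$
If $\delta\ge r_l$, then $G_lZ_l$ is a sum of $d_lr_l^2$ distinct monomials of degree two, so $EZ_l^2=1/d_l$. Every polynomial $Z$ of degree two in i.i.d. letters satisfies the hypercontractive inequality $\|Z\|_4\le C\|Z\|_2$ [17, Ch. 10].

For $l<l'$, the letters used by $Z_l$ and $Z_{l'}$ can overlap only if $G_{l'}/2<\delta<2G_{l'}$. At most one $l'$ satisfies this condition, and it has $r_{l'}\le\delta$. Thus the $Z_l$ with $r_l>\delta$ are independent of each other and of the rest. The rest are independent once at most one of them is omitted.

Apply Cauchy–Schwarz between the omitted factor and the remaining factors with $r_l\le\delta$. For large $\ell$ this gives
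$$E\langle w_t,w_s\rangle^2\le2\prod_{l\le\kappa:\ r_l\le\delta}\frac C{d_l}.$$
The inner product is zero when $\delta\ge r_{\kappa+1}$. For fixed $t$, the positions $s$ with $r_i\le|\bar s-\bar t|<r_{i+1}$ therefore contribute in total at most
$$4r_{i+1}\prod_{l\le i}(C/d_l)=4\ell^5(C/\ell)^i .$$
The sum of these bounds over $i\ge7$ is $O(\ell^{-2})$.

Cut $\{1,\dots,n'\}$ into *pages* of length $R=\ell^2r_7^2$. Put $\Gamma_{ts}=\langle w_t,w_s\rangle$ if $t$ and $s$ are on different pages, and $\Gamma_{ts}=0$ otherwise. There are $O(nr_7^2/R)$ pairs on different pages with $|\bar s-\bar t|<r_7$. Hence
$$E\sum_{t,s}\Gamma_{ts}^2=O(n/\ell^2).\tag{5}$$

*2) The good set.* Let $\Sigma(x)$ list the sums of $\xi$ over consecutive blocks of length $\ell$. It takes at most $(\ell+1)^{n/\ell}$ values and determines every $w_t$.

Put $\tilde\psi_s=\psi_s-E[\psi_s\mid\Sigma]$. Given $\Sigma$, the blocks are independent, so $\tilde\psi_s$ and $\tilde\psi_{s'}$ are uncorrelated for $|s-s'|\ge2\ell$. These vectors are bounded, so (5) gives
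$$E\|\Gamma\tilde\psi\|^2=E\sum_t\Big\|\sum_s\Gamma_{ts}\tilde\psi_s\Big\|^2=O(n/\ell).$$

Call $t$ *weak* if $\|w_t\|^2<1/2$, or if the word at $t$ also occurs at another position of its page. The first event has probability $O(\ell^{-4})$, since $\|w_t\|^2$ has mean one and second moment at most $\prod_l(1+C/d_l)$. The second has probability at most $R(\max p)^\ell$, as one sees by revealing the letters from left to right. Here $R$ is a fixed power of $\ell$.

For $\theta>0$, let $\mathcal G$ consist of the texts with at most $\theta n'$ weak positions and with $\|\Gamma\tilde\psi\|\le\theta\sqrt{n'}$. By Markov's inequality, $\Pr[X\in\mathcal G]\ge1-\eta$ for large $\ell$.

*3) Counting.* Let $x,x'\in\mathcal G$ have the same $\Sigma$, and suppose that $\|F(x)-F(x')\|^2\le\theta$. Put $\zeta_t=\psi_t(x)-\psi_t(x')=\tilde\psi_t(x)-\tilde\psi_t(x')$. Then
$$n'\|F(x)-F(x')\|^2=\sum_{\text{pages}}\Big\|\sum_{t\in\text{page}}\zeta_t\otimes w_t\Big\|^2+\langle\zeta,\Gamma\zeta\rangle,$$
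and $|\langle\zeta,\Gamma\zeta\rangle|\le\|\zeta\|\,\|\Gamma\zeta\|=O(\theta n)$.

Call $t$ *new* if the word of $x'$ at $t$ is not the word of $x$ at any position of that page. A new position that is not weak for $x'$ is the only contributor to its word's coordinate on that page. It therefore adds at least $\frac12\min\xi^2$ to the sum over pages. So there are $O(\theta n)$ new positions, and some residue class modulo $\ell$ contains $O(\theta n/\ell)$ of them.

The words at the positions of that class tile all but $o(n)$ letters of $x'$. Describe each word by a pointer into the same page of $x$, or flag it as new and spell it out. Given $x$, this leaves at most $(R+1)^{n/\ell}q^{O(\theta n)+o(n)}$ possibilities for $x'$.

Finally put $c=\sqrt\theta/2$. In a ball of radius $c$, any two feature vectors are within $\sqrt\theta$ of each other. Summing over the values of $\Sigma$, the ball contains the features of at most
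$$\big((\ell+1)(R+1)\big)^{n/\ell}q^{O(\theta n)+o(n)}$$
texts of $\mathcal G$. This is at most $2^{\eta n}$ if we first choose $\theta$ small in terms of $\eta$ and $p$, and then choose $\ell$ large. ∎

## Appendix D: Proof of Proposition 4

Degree zero is immediate, since $Ef(X)=0$. For higher degrees we partition monomials into boxes with two properties. The rows of $\mathbf Q$ are nearly constant on each box, and the sum of the monomials in a box is a function of $\Phi$. We take $C_0$ large enough for the estimates below.

*1) Short and long gaps.* Define
$$V_i=\Lambda^{(i+1)^2},\qquad P_i=V_i^6,\qquad U_0=1,\qquad R_i=U_iP_i^{2i+1},\qquad U_{i+1}=U_iR_iP_i .$$
The exponents $c_i=\log_\Lambda U_i$ satisfy $c_{i+1}=2c_i+12(i+1)^3$. Hence $c_i\le312\cdot2^i$, and $R_i\le U_{i+1}\le n$ for $i\le k$.

The *scale* of a gap $g_l$ is the power of two $u_l$ with $u_l^2\le g_l<4u_l^2$. Given gaps $g_1,\dots,g_j$ with $j\le k$, let $i$ be the largest integer such that the product of the $i$ smallest scales is at most $U_i$. Call those $i$ gaps *short*, breaking ties by index, and call the others *long*. Let $S$ be the set of short indices. We write $U,V,P,R$ without the subscript $i$.

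By maximality, the $d$th smallest long scale $u$ satisfies $u^d>U_{i+d}/U_i$. The increments $c_{i+1}-c_i$ grow by at least two at each step, so $u>RP\Lambda^{d-1}$. Therefore
$$\sum_{l\notin S}\frac1{u_l}\le\frac2{RP}.\tag{6}$$

The *profile* of $g$ is the list of its short scales, in order of appearance. It does not record $S$. There are at most $(1+\log U)^i\le V$ profiles of length $i$.

*2) Boxes.* Fix a profile and a set $S$. On $h\in\mathbb Z^j$ use the coordinates
$$z_l=h_l\quad(l\in S),\qquad z_l=h_1+\dots+h_l\quad(l\notin S).$$
This change of coordinates is a bijection of $\mathbb Z^j$. Cut the $z_l$ axis into consecutive intervals of length $\sigma_l$, one of which starts at $1$. Here $\sigma_l=\max(1,u_l/P)$ for short $l$, and $\sigma_l=R$ for long $l$. A *box* is a product of such intervals.

A box is *admissible* if all its points satisfy
$$1\le h_l\le Pu_l^2\quad(l\in S),\qquad h_l>PU^2\quad(l\notin S).$$
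Each short coordinate has at most $P^2u_l$ admissible intervals. For a fixed profile, admissible boxes belonging to different sets $S$ are disjoint, because $S=\{l:h_l\le PU^2\}$ on them.

*3) The summary.* Cut the positions of a monomial into groups before each long gap. A group is described by a run of consecutive short gaps and an anchor. The anchor is the group's first position, or the origin for an initial run of short gaps. In an admissible box the groups vary independently and never overlap.

For every profile of length $i\le k$, let $\Phi$ record one count for each choice of the following:

- a run of consecutive entries of the profile, possibly empty (at most $(i+1)^2$ choices);
- admissible intervals for the gaps in that run (at most $UP^{2i}=R/P$ choices);
- the origin, or an anchor interval of length $R$ meeting $\{1,\dots,n\}$ (at most $3n/R$ choices);
- a letter for each position of the group (at most $q^{i+1}$ choices).

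The count is the number of such placements of the group inside $\{1,\dots,n\}$ at which $x$ shows those letters. It is at most $R^2$, so it takes $O(2^i\log\Lambda)$ bits. One profile thus needs at most $nV/P$ bits, and
$$H(\Phi)\le n\sum_iV_i^{-4}\le n/\Lambda^2 .$$

Fix labels $a$, and set to zero the monomials that reach beyond $n$. The sum of $\chi_{h,a}(x)$ over an admissible box factors over the groups. Each factor is a linear combination of recorded counts. So if $E[f\mid\Phi]=0$, then
$$\sum_{h\in\text{box}}\hat f(h,a)=0\quad\text{for every admissible box.}\tag{7}$$

*4) Approximating a row.* Let $\pi_g=Q^{\otimes j}(g,\cdot)$, and use the boxes given by the profile and short set of $g$. Let $\tilde\pi_g$ equal the average of $\pi_g$ on each admissible box, and zero elsewhere.

Raising $z_l$ by one raises $h_l$ by one and lowers the next long gap, if there is one, by one. By Lemma 1, a unit shift of $h_l$ changes $\pi_g$ by at most $2/(\sqrt\beta u_l)$ in $\ell_1$. Averaging over the intervals of $z_l$ changes $\pi_g$ by at most $\sigma_l-1$ times the effect of a unit shift of $z_l$.

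These averaging operators are $\ell_1$ contractions, so their errors add. Each long gap is moved by at most $i+2$ coordinates, and all $\sigma_l\le R$. Using (6), averaging over all boxes changes $\pi_g$ by at most
$$\frac{2i}{\sqrt\beta P}+(i+2)R\sum_{l\notin S}\frac2{\sqrt\beta u_l}\le\frac{6i+8}{\beta P}.$$

It remains to bound the mass of inadmissible boxes. By Lemma 1 and Markov's inequality, a short gap exceeds $Pu_l^2$ with probability at most $5/(\beta P)$. A long gap varies by at most $(i+2)R$ within a box, and
$$g_l/2\ge R^2P^2/2\ge PU^2+(i+2)R .$$
So it can make the box inadmissible only if $h_l\le g_l/2$. By Chebyshev's inequality this has probability at most $8/(\beta u_l)$. Adding these bounds and using (6) again,
$$\|\pi_g-\tilde\pi_g\|_1\le\frac{24(i+1)}{\beta P}\le\frac V{2P}.$$

*5) The operator bound.* Fix a profile, and form the matrix with rows $\pi_g-\tilde\pi_g$ for all $g$ having that profile. Its absolute row sums are at most $V/(2P)$. Its absolute column sums are at most $2$, because $Q^{\otimes j}$ is doubly stochastic and each column lies in an admissible box for at most one $S$. By Schur's test, its squared norm is at most $V/P=V^{-5}$.

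By (7), $\tilde\pi_g$ is orthogonal to $\hat f(\cdot,a)$. So this matrix computes the entries of $\mathbf Q\hat f_j$ that have the given profile. Summing over profiles and labels,
$$\|\mathbf Q\hat f_j\|^2\le\sum_iV_i^{-4}\,\|\hat f_j\|^2\le\|\hat f_j\|^2/\Lambda^2 .\qquad∎$$
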